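# Exact Approximability Thresholds for Node Reoptimization of the Strengthened Metric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We are given a minimum-cost Hamiltonian cycle of a complete graph that obeys the strengthened triangle inequality with a fixed factor $1/2<\beta<1$. Then $k$ nodes are inserted, or $k$ nodes are deleted, and the inequality still holds. For $k=1$, a local repair of the old cycle is known to be a $(1+O(1/n))$-approximation, where $n$ is the order of the smaller graph. We ask whether a polynomial-time algorithm can guarantee more than a local repair does, and we obtain three tight answers, assuming $\mathrm P\neq\mathrm{NP}$. For $k=1$, the least $\kappa$ for which the ratio $1+\kappa/n$ is achievable is $\kappa_1=\beta(2\beta-1)(3-\beta)/(1-\beta)$. For $k=\lfloor\delta n\rfloor$, the approximability threshold is $1+(\kappa_\infty-o(1))\delta$ as $\delta\to0$, with an explicit $\kappa_\infty<\kappa_1$. If the *change* in cost is to be approximated, the threshold is exactly $\beta/(1-\beta)+\beta-1/2$, for every fixed $k$. The thresholds are the same for insertions and deletions, and elementary repairs attain them.

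## 1 Introduction

The *stability of approximation*, introduced by Hromkovič [12], describes how the approximability of a problem varies with a parameter of its instances. A complete description would give, for each value of the parameter, an algorithm and a lower bound that meet. For routing problems this is rarely available.

A standard parameter is the metricity of the input. A complete graph with positive edge costs $c$ is *$\beta$-metric* if $c(u,v)\le\beta(c(u,z)+c(z,v))$ for all distinct nodes $u,v,z$. For $\beta<1$ this is called the *strengthened* triangle inequality. The study of the Traveling Salesman Problem (TSP) on such graphs goes back to Böckenhauer et al. [5, 6]. The best current bounds are due to Liu, Spalding-Jamieson and Zheng [13], and they are far apart: at $\beta=3/4$ they are about $1.294$ and $1.001$.

In this paper we show that matching bounds can be obtained, for every $1/2<\beta<1$, for a *reoptimization* version of this problem.

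### 1.1 Node Reoptimization of the TSP

In reoptimization, the input includes an optimal solution of a slightly different instance. Archetti, Bertazzi and Speranza [1] proved that the TSP remains NP-hard when the two instances differ in one node. For metric graphs they analyzed the two obvious repairs: insert the new node where it costs least, or bypass the deleted node. Ausiello et al. [3] improved the ratio for insertion from $3/2$ to $4/3$. Changes of edge weights were studied in [4, 8].

D'Andrea, Forlizzi and Proietti [7] considered the insertion or deletion of one node under the strengthened triangle inequality. They proved that a local repair has approximation ratio
$$1+\Big(\frac{2\beta}{1-\beta}-1\Big)\frac1n ,$$
where $n$ is the order of the smaller graph, and they derived a PTAS from it.

Their repair changes only three edges, so one may hope that an algorithm allowed to rebuild the whole cycle would make a much smaller error, say a relative error $o(1/n)$. We ask whether this is so.

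The question has a second natural form. It is shown in [7] that adding a node strictly increases the optimum when $\beta<1$. The increase is the marginal cost of serving that node, and a ratio close to $1$ on the total cost says little about it. How well can the marginal cost itself be approximated? We are not aware of earlier work on either form of the question.

### 1.2 Our Results

Fix $1/2<\beta<1$, and let
$$M=\frac{\beta}{1-\beta},\qquad \eta=\beta-\frac12,\qquad \rho=M+\eta,\qquad \kappa_1=2\beta(\rho-1),\qquad \kappa_\infty=\frac M\rho\,\kappa_1 .$$
The following statements hold both for the insertion and for the deletion of $k$ nodes, when the old and the new graph are $\beta$-metric. The lower bounds concern polynomial-time algorithms and assume $\mathrm P\ne\mathrm{NP}$.

1. The change in cost can be approximated within a factor $\rho$, whatever $k$ is. For every fixed $k$, no smaller constant is achievable.
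2. For $k=1$ the ratio $1+\kappa_1/n$ is achievable, and $\kappa_1$ cannot be replaced by a smaller constant.
3. The ratio $1+\kappa_\infty(k+\frac18)/n$ is achievable for all $k$. For every $\varepsilon>0$, the ratio $1+(\kappa_\infty-\varepsilon)k/n$ is not achievable, either for fixed $k$ or for $k=\lfloor\delta n\rfloor$ with $\delta$ small enough.

The third item is an APX-hardness result that is tight to first order in $\delta$. It also shows that the unavoidable error per node is strictly smaller in a large batch than for a single node.

| $\beta$ | constant $2M-1$ of [7] | $\kappa_1$ | $\kappa_\infty$ | $\rho$ |
|---|---|---|---|---|
| $\to 1/2$ | 1 | 0 | 0 | 1 |
| 0.6 | 2 | 0.72 | 0.675 | 1.6 |
| 0.75 | 5 | 3.375 | 3.115… | 3.25 |
| 0.9 | 17 | 15.12 | 14.476… | 9.4 |

The upper bounds (Section 2) come from a sharper analysis of familiar repairs. Most of the work is in the lower bounds (Section 3), which all follow from one reduction. The results extend to Hamiltonian paths with prescribed endpoints, with $n-1$ in place of $n$ in the upper bounds.

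## 2 Reoptimizing the Strengthened Metric TSP on Multiple Node Modifications

A *tour* is a Hamiltonian cycle. Let $G^+$ be a $\beta$-metric graph on the nodes $W\cup\{v_1,\dots,v_k\}$, where $|W|=n\ge3$ and $k\geq 1$. Let $G^-$ be its subgraph induced by $W$. We write $\mathrm{OPT}^+$ and $\mathrm{OPT}^-$ for the costs of their optimal tours, and we put $\Delta=\mathrm{OPT}^+-\mathrm{OPT}^-$.

**Definition 1.** *In the problem $k$-TSP$^+$ we are given $G^-$, $G^+$ and an optimal tour $\overline C$ of $G^-$, and we seek a minimum-cost tour of $G^+$. In the problem $k$-TSP$^-$ we are given the two graphs and an optimal tour $\overline C$ of $G^+$, and we seek a minimum-cost tour of $G^-$.*

In both problems, $\mathrm{OPT}_m$ denotes the optimum of the modified graph. The *approximation ratio* of a solution $C$ is $c(C)/\mathrm{OPT}_m$.

**Definition 2.** *The* marginal ratio *of a solution $C$ is $(c(C)-\mathrm{OPT}^-)/\Delta$ for $k$-TSP$^+$, and $\Delta/(\mathrm{OPT}^+-c(C))$ for $k$-TSP$^-$. The latter is taken to be infinite if $c(C)\geq \mathrm{OPT}^+$.*

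We use three operations. The first two are classical [1, 17], and the third applies the insertion rule of [7] to a whole path.

**Definition 3 (Repair Operations).** *Let $C$ be a cycle.*

- *The* cheapest insertion *of a node $v$ replaces an edge $(p,p')$ of $C$ by the path $p,v,p'$, so as to minimize the increase in cost. We denote this increase by $\mathrm{ins}(C,v)$.*
- *The* bypass *of a node $v$ replaces the subpath $p,v,q$ of $C$ by the edge $(p,q)$.*
- *The* block insertion *replaces a minimum-cost edge $(p,p')$ of $C$ by the path $p,v_1,\dots,v_k,p'$.*

**Lemma 1 (Böckenhauer et al. [6]).** *In a $\beta$-metric graph, the costs of two edges with a common endpoint differ by a factor of at most $M$. The costs of any two edges differ by a factor of at most $2\beta M$.*

The next lemma compares the cost of inserting a node in one cycle with the saving obtained by bypassing it in another. The two cycles may be unrelated.

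**Lemma 2.** *Let $p,q,v$ be distinct nodes of a $\beta$-metric graph $G$, and let $\sigma=c(p,v)+c(v,q)-c(p,q)$. Then $\sigma>0$, and every tour $C$ of $G-v$ satisfies*
$$\mathrm{ins}(C,v)\le\sigma+(\rho-1)\frac{c(p,q)}M\le\rho\,\sigma. \tag{1}$$

*Proof.* Put $\sigma_0=c(p,q)/M$. From $c(p,v)+c(v,q)\ge c(p,q)/\beta$ we get $\sigma\ge\sigma_0>0$, which gives the second inequality.

Assume by symmetry that $c(p,v)\le c(v,q)$, so that $c(p,v)\le(\sigma+M\sigma_0)/2$. Let $p'$ be a neighbor of $p$ in $C$. By Lemma 1, $c(p,p')\ge\sigma_0$. Since $c(v,p')\le\beta(c(p,v)+c(p,p'))$, inserting $v$ between $p$ and $p'$ costs at most
$$(1+\beta)c(p,v)-(1-\beta)c(p,p')\le\frac{1+\beta}2(\sigma-\sigma_0)+\Big(\frac{(1+\beta)(1+M)}2-(1-\beta)\Big)\sigma_0 .$$
As $\beta(1+M)=M$, the last coefficient equals $\rho$. Hence the cost is at most $(\sigma-\sigma_0)+\rho\sigma_0$. $\square$

**Algorithm 1.** $k$-TSP$^{+/-}$

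```
1  if the nodes v_1, ..., v_k are inserted then
2      build one tour by cheapest insertion of v_1, ..., v_k, in this order;
3      build another tour from the old one by block insertion;
4      output the cheaper of the two;
5  else
6      bypass v_k, ..., v_1 in the old tour and output the result.
```

The algorithm takes $O(k(n+k))$ time for insertions. For deletions it takes $O(k)$ time on a linked list.

**Theorem 1.** *Let $1/2<\beta<1$. For both $k$-TSP$^+$ and $k$-TSP$^-$, the tour $C$ returned by Algorithm 1 has*

1. *marginal ratio at most $\rho$;*
2. *approximation ratio at most $1+\kappa_1/n$, if $k=1$;*
3. *approximation ratio at most $1+\kappa_\infty(k+\frac18)/n$.*

*Proof.* Let $G_i$ be induced by $W\cup\{v_1,\dots,v_i\}$, and let $\mathrm{OPT}_i$ be its optimum.

*Item 1.* For insertions, let $\sigma_i$ be the saving from bypassing $v_i$ in an optimal tour of $G_i$. Then $0<\sigma_i\le\mathrm{OPT}_i-\mathrm{OPT}_{i-1}$, and in particular $\Delta>0$. By (1), the $i$-th cheapest insertion costs at most $\rho\sigma_i$. Summing gives $c(C)-\mathrm{OPT}^-\le\rho\Delta$.

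For deletions, let $\sigma_i$ be the saving that the algorithm obtains when it bypasses $v_i$. Applying (1) to an optimal tour of $G_{i-1}$ gives $\mathrm{OPT}_i-\mathrm{OPT}_{i-1}\le\rho\sigma_i$. Summing gives $\Delta\le\rho(\mathrm{OPT}^+-c(C))$.

*Item 2.* Let $C^-$ be an optimal tour of $G^-$, chosen to be $\overline C$ in the case of insertions. Its cheapest edge has cost $c_0\le\mathrm{OPT}^-/n\le\mathrm{OPT}_m/n$. If $k=1$, then in both problems
$$c(C)-\mathrm{OPT}_m\le\mathrm{ins}(C^-,v_1)-\sigma_1 .$$
By (1) and Lemma 1, this is at most $(\rho-1)\,2\beta c_0=\kappa_1c_0$.

*Item 3.* By Lemma 1, block insertion increases the cost of $C^-$ by at most
$$B=\big(2M-1+(k-1)\,2\beta M\big)c_0=2\beta M\Big(k+\frac{(2\beta-1)(1-\beta)}{2\beta^2}\Big)c_0\le2\beta M\Big(k+\frac18\Big)c_0 .$$
The last step is equivalent to $(3\beta-2)^2\ge0$.

Let $A=c(C)-\mathrm{OPT}^-$ for insertions, and $A=\Delta$ for deletions. In both cases $A\le B$, and item 1 gives $c(C)-\mathrm{OPT}_m\le(1-1/\rho)A$. The claim follows from $(1-1/\rho)\,2\beta M=\kappa_\infty$. $\square$

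## 3 Hardness of Improving on Local Repairs

We now show that the constants $\rho$, $\kappa_1$ and $\kappa_\infty$ are optimal. Until the proof of Theorem 2, we assume that $\beta$ is rational. Put $R=\eta/(1-\beta)$ and $a=1+R$, so that
$$M=1+2R=2\beta a,\qquad \beta(a+1)=a+\eta,\qquad \rho-1=2R+\eta .$$

In our instances, each $v_i$ is close to two nodes $s_i$ and $t_i$ that lie at the ends of two long legs. A good tour climbs one leg, passes from $s_i$ to $t_i$, and descends the other leg. It passes either through $v_i$, or along a return path that runs through both legs. One of these two modes is always available and gives the old tour. The other requires the solution of a hard constraint system.

Hiding a second tour behind a known one is an idea of Papadimitriou and Steiglitz [14], used for reoptimization in [4]. We encode constraints with the exclusive-or gadget of Garey, Johnson and Tarjan [11], as is done in [15]. Lemma 6 is a packing of odd cuts in the manner of Edmonds and Johnson [9]. What we add is an arrangement of these tools in which the old tour is exactly optimal and Lemma 2 is asymptotically tight.

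### 3.1 A Gap Problem with a Known Idle Solution

**Definition 4.** *A* test system *consists of Boolean variables, equations and $m$ tests. An* equation *states that exactly one of some literals, on distinct variables, is true. A* test *is a set of equations together with a* flag*, which is a variable occurring in them. Distinct tests have distinct flags. Every variable occurs in an equation, and every equation belongs to a test.*

*An assignment* passes *a test if it satisfies its equations and sets its flag to $1$. An assignment is* idle *if it satisfies all the equations and sets all the flags to $0$. The* degree *of the system is the largest number of tests that involve one variable.*

We use the hardness of bounded-degree Label Cover [2, 16, 10]. For every $\xi>0$ there are an integer $D$ and a finite alphabet $\Sigma$ for which the following problem is NP-hard. The input is a graph of maximum degree at most $D$, with a relation $\Pi_e\subseteq\Sigma^2$ on each edge $e$. One has to distinguish the case in which some labeling of the nodes satisfies all the edges from the case in which no labeling satisfies more than a $\xi$-fraction of them.

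**Lemma 3.** *For every $0<\xi<1$ there are constants $D$ and $K$ such that, given a test system of degree at most $D$ and an idle assignment, it is NP-hard to distinguish between*

- YES*: some assignment passes all the $m$ tests;*
- NO*: no assignment passes more than $\xi m$ tests.*

*This holds (a) when $m$ is any fixed positive integer, and also (b) when $m$ is a multiple of any fixed positive integer and the equations have total length at most $Km$.*

*Proof.* Start from a Label Cover instance without isolated nodes. For each node $u$, write the equation $\sum_{\alpha\in\Sigma}x_{u,\alpha}=1$. For each edge $e=(u,u')$, write
$$\bar z_e+\sum_{\pi\in\Pi_e}y_{e,\pi}=1 .$$
For each $\pi=(\alpha,\alpha')\in\Pi_e$, write also
$$y_{e,\pi}+\bar x_{u,\alpha}+y'_{e,\pi}=1,\qquad y_{e,\pi}+\bar x_{u',\alpha'}+y''_{e,\pi}=1 .$$
The test of $e$ has flag $z_e$ and consists of the equations written for $e$, $u$ and $u'$. If it is passed, then $u$ and $u'$ have unique labels, and these satisfy $\Pi_e$. A labeling that satisfies all the edges extends to an assignment that passes all the tests. Any labeling extends to an idle assignment, with all $z_e$ and $y_{e,\pi}$ equal to $0$.

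Taking disjoint copies of this system gives (b). For (a), identify all the flags, merge all the tests into one, and take $m$ disjoint copies of the result. In the NO case, no test can then be passed. $\square$

### 3.2 The Construction

Fix $0<\xi<1/3$, let $D$ be as in Lemma 3, and put $Q=1+4R/\eta$. Choose an integer $h$ so large that $\mu=R/(h+4M)$ satisfies
$$2\mu\le\eta,\qquad \mu h\ge\eta/\beta,\qquad \mu h\ge(1-\xi)R,\qquad h\ge2D(Q+1)/\xi. \tag{2}$$
This is possible because $\mu h\to R>\eta/\beta$.

Consider a test system with $m=2kh$ tests. We first define a sparse graph $\Gamma$, whose node set is $W$. The constructions for insertions and for deletions differ only in the *switches* and in the *tolls*.

**Bundles.** A *bundle* consists of two *hubs* joined by internally disjoint paths, called *lines*, which we read from the first hub to the second. Each variable has a bundle with two lines, one for each of its literals. Each equation has a bundle with one line for each of its literals.

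For each occurrence of a literal $\ell$ in an equation, a *gadget* links the line of $\ell$ in the bundle of the equation to the line of $\bar\ell$ in the bundle of the variable. It consists of:

- four consecutive inner nodes $p_1,\dots,p_4$ of the former line;
- four consecutive inner nodes $q_1,\dots,q_4$ of the latter line;
- four paths, called *rungs*, joining $p_j$ to $q_j$ for $j=1,\dots,4$.

Gadgets are node-disjoint, and so far the lines have no other inner nodes. In the bundle of each flag $z$, we now subdivide the first edge of one line by a node called a *switch*. We use the line of $z$ for insertions, and the line of $\bar z$ for deletions.

**Legs.** In a *chain*, consecutive items are joined by an edge, and a bundle is entered at one hub and left at the other. Split the flag bundles into $2k$ groups of size $h$. Each group $F_1,\dots,F_h$ forms a *leg*, which is the chain
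$$g_1,F_1,g_2,F_2,\dots,g_h,F_h,g_{h+1},\text{tip}.$$
Here the *connectors* $g_j$ and the *tip* are new nodes.

Arrange the legs in $k$ pairs, and call the tips of the $i$-th pair $s_i$ and $t_i$. Add a *return path* from $s_i$ to $t_i$. It visits the switches of $F_h,\dots,F_1$ in the leg of $s_i$, and then the switches of $F_1,\dots,F_h$ in the leg of $t_i$.

**The ring.** Let $L$ be a set of at least four *padding* nodes, whose size is chosen later. The *core* is a chain that contains $L$ and all the remaining bundles, with one connector between consecutive items and one at each end. The set $L$ is entered at one of its nodes and left at another. Edges inside $L$ do not belong to $\Gamma$.

Place the core and the legs in cyclic order: the core, the leg of $s_1$ upward, the leg of $t_1$ downward, the leg of $s_2$ upward, and so on. Join consecutive parts by an edge between their end connectors. The two tips of a pair are not joined by an edge. This completes $\Gamma$. Connectors and inner nodes of rungs have degree two in $\Gamma$.

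**Positions.** We place the nodes on a subdivided star with one ray for each leg. Each ray has $h$ positions, called *levels*, at heights $1,\dots,h$.

- The core is at the center.
- On the ray of a leg, $g_j$ and $F_j$ are at height $j$, while $g_{h+1}$ and the tip are at height $h$.
- A rung attached to $F_j$ has $j$ inner nodes, at heights $j,j-1,\dots,1$ on the same ray. They count as nodes of the leg.
- Every other rung has one inner node, at the center.

Let $d(u,u')$ be the distance between the positions of $u$ and $u'$ in the star. Every edge of $\Gamma$ has $d\le2$. There are $m$ levels, one for each flag.

The *cut* of a level separates the nodes at that level or higher on its ray from all the others. An edge $(u,u')$ crosses exactly $d(u,u')$ cuts. Each cut is crossed by exactly one edge of the return paths. We call it the *return edge* of the level; it is incident to the switch of the level.

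**Costs.** Each edge $e$ of $\Gamma$ has a *toll* $\tau(e)$.

- For insertions, an edge $(u,u')$ of a return path has toll $\mu\,d(u,u')$.
- For deletions, the first edge of each line that contains a switch has toll $\eta/(2h)$.

All other tolls are $0$. By (2), every toll is at most $2\mu\le\eta$. Next, let
$$b=\begin{cases}a&\text{if }k=1,\\ \rho/(2\beta)=a+\eta/(2\beta)&\text{if }k\ge2,\end{cases}\qquad\qquad \lambda=\frac bM .$$
Then $a\le b\le a+\eta\le M$, and so $1/(2\beta)\le\lambda\le1$. For $u,u'\in W$, define
$$c(u,u')=\begin{cases}\lambda&\text{if }u,u'\in L,\\ 1+\tau(u,u')&\text{if }(u,u')\in\Gamma,\\ 1+\max\{\eta,\ \mu(d(u,u')+2)\}&\text{otherwise.}\end{cases}$$
Edges of the third kind are called *stray*.

Finally, let $f_i(u)$ be the height of $u$ if $u$ lies in a leg outside the $i$-th pair, and $0$ otherwise. Put $c(v_i,v_j)=\rho$ for $i\ne j$, and
$$c(v_i,u)=\begin{cases}a&\text{if }u\in\{s_i,t_i\},\\ b&\text{if }u\in L,\\ a+\max\{\eta,\ \mu f_i(u)\}&\text{for all other }u\in W.\end{cases}$$

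**Lemma 4.** *The resulting graph $G^+$ is $\beta$-metric.*

*Proof.* We repeatedly use the implication
$$x\le My\ \Longrightarrow\ x\le\beta(x+y). \tag{3}$$
Note also that any $u,u'\in W$, not both in $L$, satisfy
$$c(u,u')\ge\max\{1,\ 1+\mu(d(u,u')-2)\}. \tag{4}$$

*Case 1: at least two nodes of the triangle are in $L$.* A triangle inside $L$ is equilateral, so let $p,p'\in L$ and $u\notin L$. The inequality for $(p,p')$ holds since $\lambda\le1\le2\beta$.

If $c(p,u)\le1+\eta=\beta+\frac12$, then $c(p,u)\le\beta(1+\lambda)$, which suffices. Otherwise $u$ is some $v_i$, or it lies off the center. Then $c(p',u)=c(p,u)\le b=M\lambda$, because $1+\mu(h+2)\le a$. Now (3) applies.

In the remaining cases at most one node is in $L$, so all three costs are at least $1$.

*Case 2: the nodes $u,u',u''$ are in $W$.* If $c(u,u')\le1+\eta$, then $c(u,u')\leq 2\beta$, which suffices. Otherwise
$$c(u,u')=1+\mu(d(u,u')+2)\le1+\mu(2h+2)\le M(1-6\mu),$$
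by the choice of $\mu$. By (4), $c(u,u'')+c(u'',u')\ge c(u,u')+1-6\mu$, and (3) applies. In particular, all costs within $W$ are at most $M$.

*Case 3: the nodes are $v_i$ and $u,u'\in W$.* The inequality for $(u,u')$ holds since $c(u,u')\le M=2\beta a$. The one for $(v_i,u)$ is immediate if $c(v_i,u)\le a+\eta=\beta(a+1)$. Otherwise
$$c(v_i,u)=a+\mu f_i(u)\le a+\mu h\le M(1-2\mu).$$
We have $c(v_i,u')\ge a+\mu f_i(u')$ and $f_i(u')\ge f_i(u)-d(u,u')$. With (4), this gives $c(v_i,u')+c(u',u)\ge c(v_i,u)+1-2\mu$, and (3) applies.

*Case 4: two of the nodes are $v_i$ and $v_j$.* Here $k\ge2$. If the third node is not in $W$, the triangle is equilateral, so let it be $u\in W$. The inequality for $(v_i,u)$ follows from $c(v_i,u)\le M=\beta(M+1)$ and $\rho\ge M$.

For $(v_i,v_j)$ we need $c(v_i,u)+c(v_j,u)\ge\rho/\beta=2a+\eta/\beta$. Equality holds if $u\in L$. If $u$ is a tip of pair $i$ or $j$, the sum is at least $2a+\mu h$, which suffices by (2). For any other $u$, the sum is at least $2a+2\eta$. $\square$

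### 3.3 The Cost of a Tour

The *excess* of a tour $T$ of $G^-$ or $G^+$, with $|T|$ edges, is
$$\mathrm{ex}(T)=c(T)-|T|+(|L|-1)(1-\lambda).$$
If $T$ visits $L$ in $\omega$ maximal subpaths, then
$$\mathrm{ex}(T)=(\omega-1)(1-\lambda)+\sum_{e\in T,\ e\not\subseteq L}(c(e)-1). \tag{5}$$
All these terms are non-negative. We call $c(e)-1$ the excess of $e$, and we write $\tau(T)$ for the sum of the tolls on $T$.

Consider an assignment that satisfies all the equations and gives all the flags the same value. It defines a *canonical tour* as follows. Go around the ring, visit $L$ in one piece, and in each bundle follow the line of the true literal. Each gadget lies on exactly one followed line. Traverse it by the zigzag $p_1q_1q_2p_2p_3q_3q_4p_4$ along the rungs, or by the symmetric one.

If the followed lines contain all the switches, pass from each $s_i$ to $t_i$ through $v_i$, obtaining a tour of $G^+$. Otherwise they contain no switch; then use the return paths, obtaining a tour of $G^-$. The excesses are as follows.

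| | idle assignment | assignment passing all the tests |
|---|---|---|
| insertions | tour of $G^-$, excess $m\mu$ | tour of $G^+$, excess $2kR$ |
| deletions | tour of $G^+$, excess $k(2R+\eta)$ | tour of $G^-$, excess $0$ |

We take the canonical tour of the idle assignment as the old tour $\overline C$. We let $Y$ be the tour cost that corresponds to the excess in the last column. Both $\overline C$ and the number $Y$ can be computed in polynomial time.

Now let $T$ be an arbitrary tour of $G^-$ or $G^+$. A node of $W$ is *bad* if, in $T$, it is incident to a stray edge or adjacent to some $v_i$. A bundle is *clean* if there is no bad node among its own nodes, its two connectors, and the inner nodes of its rungs. A line is *open* if its first edge is in $T$. A level with flag $z$ is *idle* if the bundle of $z$ is clean and its line of $\bar z$ is open.

**Lemma 5.** *Let $T$ be a tour of $G^-$ or $G^+$.*

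1. *A clean bundle has exactly one open line. If it has a switch, then $T$ uses the two line edges at the switch when that line is open, and the two return path edges otherwise.*
2. *If a gadget links two clean bundles, exactly one of its two lines is open.*
3. *In the* NO *case, if $T$ has fewer than $Qk$ stray edges, then at least $(1-2\xi)m$ levels are idle.*

*Proof.* *Item 1.* In a clean bundle, each hub uses the edge to its connector, and each gadget node uses its rung. Each of these nodes therefore uses exactly one line edge. At the first hub, this says that exactly one line is open.

Along a line, the edges alternate in and out of $T$, except possibly at a switch. The number of gadget nodes on a line is even. Hence a line without a switch is used at both hubs or at neither.

A flag bundle has only two lines, so the same holds for its line with the switch. By alternation, the last edge of that line is in $T$ exactly when its second edge is. Thus the switch uses both of its line edges or neither. In the latter case it uses both return path edges, as it is not bad.

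*Item 2.* If the line through $p_1,\dots,p_4$ is open, then $T$ contains $(p_2,p_3)$. If not, then $T$ contains $(p_1,p_2)$. The same holds for $q_1,\dots,q_4$. If the two lines were in the same state, two rungs would close a proper subcycle of $T$.

*Item 3.* There are at most $2(Q+1)k$ bad nodes. Each prevents at most two bundles from being clean, and each variable or equation is involved in at most $D$ tests. By (2), all but at most $4D(Q+1)k\le\xi m$ tests have only clean bundles.

Give each variable with a clean bundle the value that makes the literal of its open line true. Set the other variables arbitrarily. By items 1 and 2, this assignment satisfies the equations of every test that has only clean bundles. The level of such a test is idle unless the test is passed, and at most $\xi m$ tests are passed. $\square$

The next two lemmas bound the excess of tours of $G^-$ and of $G^+$, respectively.

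**Lemma 6.** *Let $T$ be a tour of $G^-$ that omits the return edges of $r$ levels. Then the stray edges of $T$ have total excess at least $r\mu$.*

*Proof.* Consider one of these levels, at height $j$. Apart from its return edge, the edges of $\Gamma$ in its cut are the edge entering $g_j$ from below, and four rung edges for each gadget attached to $F_j,\dots,F_h$. Their number is odd, and each has an endpoint of degree two at this level.

The tour crosses the cut an even number of times. Hence either a stray edge of $T$ crosses the cut, or $T$ omits one of the listed edges. In the latter case, a stray edge of $T$ has an endpoint at this level.

A stray edge $(u,u')$ accounts in this way for at most $d(u,u')+2$ levels, and its excess is at least $\mu(d(u,u')+2)$. $\square$

Given a tour $T$ of $G^+$, call a leg of the $i$-th pair *regular* if $T$ joins its tip to $v_i$, and every other edge of $T$ with an endpoint in the leg belongs to $\Gamma$.

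**Lemma 7.** *Let $T$ be a tour of $G^+$ with $r$ regular legs. In a regular leg, all the bundles are clean and all the lines with a switch are open. Moreover,*
$$\mathrm{ex}(T)\ge k(2R+\eta)-r\eta/2+\tau(T).$$

*Proof.* The only bad node of a regular leg is its tip, so its bundles are clean. The tip is adjacent in $T$ to $v_i$ and to $g_{h+1}$, so it does not use the return path. By Lemma 5, the switch of $F_h$ uses no return path edge and its line is open. The same then follows for $F_{h-1},\dots,F_1$ in turn.

For the inequality, note that $T$ has $2k$ edge ends at $v_1,\dots,v_k$. We distribute the terms of (5) other than the tolls so that each end receives $R+\eta/2$, except that an end leading to a regular leg receives $R$.

- An edge $(v_i,v_j)$ has excess $2R+\eta$, and pays for both of its ends.
- An edge $(v_i,u)$ with $u\in W\setminus(L\cup\{s_i,t_i\})$ has excess at least $R+\eta$. It pays for its end and deposits $\eta/2$ at $u$.
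- A stray edge deposits $\eta/2$ at each endpoint.
- An edge from $v_i$ to $s_i$ or $t_i$ has excess $R$. If the leg is not regular, one of its nodes holds a deposit, which supplies the missing $\eta/2$. Each leg is asked at most once.
- If $k\ge2$, an edge from $v_i$ to $L$ has excess $R+\eta/(2\beta)$, and pays for its end.

It remains to treat the edges from $v_1$ to $L$ when $k=1$. Each of them lacks $\eta/2$. If $\omega\ge2$, the first term of (5) is at least $1-\lambda=\eta/\beta$, which covers two such edges.

If $\omega=1$, exactly two edges of $T$ leave $L$, and they cannot both go to $v_1$. If one of them does, then one of the two connectors next to $L$ is not adjacent to $L$ in $T$. This connector is bad, so it holds a deposit. It lies in no leg, so the deposit is still available. $\square$

**Lemma 8.** *In both constructions, $\overline C$ is an optimal tour of the original graph. In the* YES *case $\mathrm{OPT}_m\le Y$, and in the* NO *case*
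$$\mathrm{OPT}_m\ge Y+(1-3\xi)(\rho-1)k. \tag{6}$$

*Proof.* For insertions, a tour of $G^-$ pays a toll of $\mu$ for each level whose return edge it uses. By Lemma 6 it also pays $\mu$ for each other level. Its excess is therefore at least $m\mu$.

For deletions, a tour of $G^+$ pays tolls of $h\cdot\eta/(2h)=\eta/2$ in each regular leg. By Lemma 7, its excess is at least $k(2R+\eta)$.

Thus $\overline C$ is optimal in both cases. The bound in the YES case is given by the canonical tour.

Consider the NO case, and let $T$ be a tour of the modified graph. If $T$ has at least $Qk$ stray edges, then
$$\mathrm{ex}(T)\ge Qk\eta=2kR+(\rho-1)k,$$
which is enough for both problems. Otherwise, by Lemma 5, at least $(1-2\xi)m$ levels are idle. We note that (2) gives $(1-2\xi)m\mu\ge(1-3\xi)\,2kR$.

*Insertions.* At an idle level, the line with the switch is not open, so $T$ uses the return edge. Hence $\tau(T)\ge(1-2\xi)m\mu$. A regular leg has no idle level, so there are at most $2\xi m/h=4\xi k$ regular legs. By Lemma 7,
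$$\mathrm{ex}(T)\ge k(2R+\eta)-2\xi k\eta+(1-3\xi)\,2kR\ \ge\ 2kR+(1-3\xi)(2R+\eta)k .$$

*Deletions.* At an idle level, the line with the switch is open. So $T$ pays the toll $\eta/(2h)$ and omits the return edge. By Lemma 6,
$$\mathrm{ex}(T)\ge(1-2\xi)\,m\Big(\mu+\frac\eta{2h}\Big)\ge(1-3\xi)(2R+\eta)k .$$

Since $2R+\eta=\rho-1$, both bounds give (6). $\square$

We can now prove the lower bounds.

**Theorem 2.** *Let $1/2<\beta<1$ and $\varepsilon>0$, and assume $\mathrm P\ne\mathrm{NP}$. For each of $k$-TSP$^+$ and $k$-TSP$^-$, no polynomial-time algorithm guarantees any of the following:*

1. *marginal ratio $\rho-\varepsilon$;*
2. *approximation ratio $1+(\kappa_1-\varepsilon)/n$, for $k=1$;*
3. *approximation ratio $1+(\kappa_\infty-\varepsilon)k/n$.*

*Items 1 and 3 hold for every fixed $k\ge1$. They also hold for $k=\lfloor\delta n\rfloor$, for every fixed rational $\delta$ with $0<\delta\le\delta_0$, where $\delta_0>0$ depends only on $\beta$ and $\varepsilon$.*

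*Proof.* The three constants are continuous in $\beta$, and a $\beta'$-metric graph with $\beta'<\beta$ is $\beta$-metric. So we may assume that $\beta$ is rational. We may also assume that $\varepsilon<\min\{\rho-1,\kappa_\infty\}$.

We show that, if $\xi$ is small enough in terms of $\beta$ and $\varepsilon$, each guarantee forces the output $C$ in the YES case to cost less than the right-hand side of (6). The algorithm would then solve the problem of Lemma 3.

*Marginal ratio.* For insertions, $Y-\mathrm{OPT}^-=k+2kR-m\mu\le(1+2\xi R)k$. In the YES case $\Delta\le Y-\mathrm{OPT}^-$, and so
$$c(C)\le Y+(\rho-1-\varepsilon)(1+2\xi R)k .$$
For deletions, $\mathrm{OPT}^+-Y=k+k(2R+\eta)=\rho k$. In the YES case $\Delta\ge\rho k$, and so
$$c(C)\le\mathrm{OPT}^+-\frac{\rho k}{\rho-\varepsilon}=Y+\Big(\rho-1-\frac{\varepsilon}{\rho-\varepsilon}\Big)k .$$
Both bounds are below (6) for small $\xi$.

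*Approximation ratio.* Let $\kappa=(\rho-1)/\lambda$. By the choice of $b$, this equals $\kappa_1$ if $k=1$, and $\kappa_\infty$ if $k\ge2$. Since $\kappa_\infty<\kappa_1$, it suffices to rule out the ratio $1+(\kappa-\varepsilon)k/n$.

Let $N=|W\setminus L|$. Then $Y\le\lambda n+N+Mk+1$. Choose the size of $L$ so that
$$n\ge\max\Big\{N+4,\ \frac{N+Mk+1}{\xi\lambda}\Big\}. \tag{7}$$
Then $Y\le(1+\xi)\lambda n$, and in the YES case
$$c(C)\le\Big(1+(\kappa-\varepsilon)\frac kn\Big)Y\le Y+(1+\xi)(\rho-1-\varepsilon\lambda)k .$$
Since $\lambda\ge1/2$, this is also below (6) for small $\xi$.

*The value of $k$.* For fixed $k$, apply Lemma 3(a) with $m=2kh$.

For $k=\lfloor\delta n\rfloor$, apply Lemma 3(b) with $m$ a multiple of $4h$, and put $k=m/(2h)\ge2$. Each occurrence of a literal contributes $O(h)$ nodes, so $N\le K'k$ for a constant $K'$ that depends only on $\beta$ and $\xi$. Hence there is $0<\delta_0<1$ such that $n=\lceil k/\delta\rceil$ satisfies (7) whenever $\delta\le\delta_0$. For this $n$ we have $\lfloor\delta n\rfloor=k$.

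In both cases the reduction takes polynomial time. $\square$

**Corollary 1.** *Fix $1/2<\beta<1$ and one of the two problems. For rational $\delta>0$, let $\alpha(\delta)$ be the infimum of the constant approximation ratios achievable in polynomial time when $k=\lfloor\delta n\rfloor$. If $\mathrm P\ne\mathrm{NP}$, then $\alpha(\delta)=1+(\kappa_\infty-o(1))\delta$ as $\delta\to0$.*

*Proof.* Instances of bounded size can be solved exactly, and both $k/n$ and $(k+\frac18)/n$ tend to $\delta$ as $n$ grows. Hence Theorem 1 gives $\alpha(\delta)\le1+\kappa_\infty\delta$. Likewise, Theorem 2 gives $\alpha(\delta)\ge1+(\kappa_\infty-\varepsilon)\delta$ for $\delta\le\delta_0$. $\square$

**Corollary 2.** *Theorems 1 and 2 also hold for Hamiltonian paths between two prescribed nodes of $W$, with $n-1$ in place of $n$ in Theorem 1.*

*Proof.* The proof of Lemma 2 only needs $p$ to have a neighbor in $C$, so it applies to paths. In the proof of Theorem 1, the only change is that $c_0\le\mathrm{OPT}^-/(n-1)$.

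For the lower bounds, prescribe two nodes of $L$ other than those at which $L$ is entered and left. Make them consecutive in the canonical tours. The Hamiltonian paths between them correspond to the tours through the edge that joins them, with every cost reduced by $\lambda$. So Lemma 8 and the proof of Theorem 2 carry over. $\square$

## 4 Conclusion

We asked whether polynomial time can guarantee more than a local repair when nodes are inserted into, or deleted from, an optimally solved instance of the strengthened metric TSP. Unless $\mathrm P=\mathrm{NP}$, it cannot improve the constant in the ratio $1+\kappa_1/n$ for one node, the first-order term for a small linear number of nodes, or the factor $\rho$ for the marginal cost. As $\rho\to\infty$ for $\beta\to1$, it also follows that no constant marginal ratio is achievable on general metric graphs.

Two questions remain open. For fixed $k\ge2$, our bounds place the optimal coefficient of $1/n$ between $\kappa_\infty k$ and $\kappa_\infty(k+\frac18)$, and we do not know its exact value. We also do not know the corresponding thresholds for the edge weight modifications of [4, 8].
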